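\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\se}{\widehat{\mathrm{se}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Noise Thresholds for Differentially Private Confidence Intervals for Relative Risk and Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Noise Thresholds for Relative Risk and Odds Ratio}
\institute{}
\maketitle

\begin{abstract}
Relative risks and odds ratios must often be inferred from counts that carry privacy noise. Shoham and Ligett gave asymptotically valid confidence intervals for one $2\times2$ table with groups of size about $n\to\infty$ and Gaussian noise of standard deviation $\sigma=o(n)$. We extend their theorems to any number $K$ of tables with a common ratio, to groups of any size, and to Laplace noise, and we replace their noise condition by a necessary and sufficient one. For one table with Gaussian noise, our interval reduces to theirs. For $K$ tables of equal size, shrinking intervals for the relative risk exist exactly when $\sigma=o(nK^{1/2})$. For the odds ratio, the threshold is $\sigma=o(nK^{1/4})$ under Gaussian noise, and $\sigma=o(nK^{1/3})$ under Laplace noise with $n\to\infty$. The two ratios therefore tolerate different amounts of noise, and the two mechanisms are not interchangeable at equal variance. We also determine the optimal interval width up to constant factors, in finite samples, for unequal tables, and at every interior parameter value.
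\end{abstract}

\section{Introduction}

An analyst who receives counts protected by differential privacy (DP) often receives many tables at once, one for each hospital, district, or age group. Each table carries its own noise, and baseline risks differ from one table to the next. The usual target is a \emph{relative risk} (RR) or an \emph{odds ratio} (OR) that the tables share. For a single table, Shoham and Ligett \cite[Thms.~2 and~3]{SL26} prove that noise-adjusted Wald confidence intervals (CIs) for these ratios are asymptotically valid. They require large groups of comparable size, and Gaussian noise whose standard deviation is of smaller order than the group size. They cover Laplace noise only when it is negligible relative to the sampling error.

How much noise can such inference actually tolerate? In a finely stratified release the noise may exceed the group sizes, so that no single table says anything useful. Adding up the tables is not a general remedy, because the OR of the summed table need not equal the common OR~\cite{GRP99}.

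We answer this question through one quantity $I$, which is computed from the public group sizes and noise variances. We construct a consistent estimator (Lemma~\ref{lem:consistency}) and a CI whose coverage tends to the nominal level whenever $I\to\infty$ (Theorem~\ref{thm:main}). This contains the two theorems of~\cite{SL26} as a special case. We then prove matching finite-sample upper and lower bounds on interval width (Theorem~\ref{thm:width}), which show that the condition $I\to\infty$ cannot be weakened. For $K$ tables with groups of size $n$ and noise of standard deviation $\sigma$, the condition $\sigma=o(n)$ becomes $\sigma=o(nK^\gamma)$. The exponent $\gamma$ is $1/2$, $1/3$ or $1/4$, depending on the ratio and the mechanism (Corollary~\ref{cor:threshold} and Table~\ref{table:rates}). Section~\ref{sec:examples} illustrates the results with closed-form calculations.

\textbf{Related work.} \ The closest work is~\cite{SL26}, with its longer version~\cite{SL25}. Wald intervals under Gaussian noise have also been derived for proportions under stratified sampling~\cite{Lin24} and for exponential families of fixed dimension~\cite{AP26}, and Awan and Wang~\cite{AW25} obtain finite-sample coverage for privatized data by simulation. To our knowledge, earlier work does not determine the tolerable noise or the optimal width for a common ratio. Our critical value keeps the privacy noise in the reference distribution, an idea used in~\cite{WLK15,AV23,XG26}.

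Without privacy, the pooled estimator we start from is that of Mantel and Haenszel~\cite{MH59}. Its behavior for many small tables was studied in~\cite{B81,GR85}, and variance estimators that serve both small and large tables appear in~\cite{BL82,RBG86}. Correcting an estimating equation for additive noise is standard in the measurement-error literature~\cite{N90}. The identity we use to remove Laplace noise is also known; see~\cite{HT03,C25}, and~\cite{H26} for discrete noise.

It is classical that Laplace noise is easier to deconvolve than Gaussian noise~\cite{F91}, and Xiong et al.~\cite{XJR26} study the estimation of a mixing distribution under growing Laplace noise. Here the difference shows up in a scalar parameter that is estimable at rate $K^{-1/2}$ under both mechanisms. Our lower bounds combine the testing argument for CIs~\cite{Low97} with moment-matching priors~\cite{LNS99}. The new ingredients are an almost additive estimating equation for the OR, which yields the exponent $1/3$, and priors supported on chords of the curves of constant OR, which show that the exponents are sharp.

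\section{Preliminaries}

Probabilities refer to sampling and noise together. We write $c$ and $C$ for positive constants that may change from line to line. They depend only on the level $\alpha$ and on the constants $\eta$ and $\Lambda$ introduced below. The notation $x\asymp y$ means $cy\le x\le Cy$.

\subsection{The Common Relative Risk and Odds Ratio}

For $k=1,\dots,K$, let $X_k\sim\mathrm{Bin}(m_k,p_k)$ and $Y_k\sim\mathrm{Bin}(n_k,q_k)$, all independent, with known sizes $m_k,n_k\ge1$. The tables have a common log ratio $\ell^*$ if, for every $k$,
\[
\frac{p_k}{q_k}=e^{\ell^*}\quad\text{(RR)},
\qquad\text{respectively}\qquad
\frac{p_k(1-q_k)}{q_k(1-p_k)}=e^{\ell^*}\quad\text{(OR)}.
\]
As in~\cite{SL26}, risks are bounded away from $0$ and $1$. Fix $\eta\in(0,1/4)$ and one of the two ratios. Let $\Theta$ be the set of all $(p_k,q_k)_{k\le K}\in[\eta,1-\eta]^{2K}$ with a common log ratio. The baseline risks $q_k$ are otherwise arbitrary. We put $L=1+2\log\frac{1-\eta}{\eta}$, so that $|\ell^*|\le L-1$ on $\Theta$.

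A \emph{design} consists of $K$, the group sizes, and the noise variances. Limits are taken along arbitrary sequences of designs and of parameters in $\Theta$, so all limit statements are uniform over $\Theta$.

\begin{definition}[Confidence Interval]
A sequence of possibly randomized intervals $\mathcal C$ for $\ell^*$ is \emph{valid} if $\liminf\prob(\ell^*\in\mathcal C)\ge1-\alpha$ along every parameter sequence. It is \emph{shrinking} if its width satisfies $|\mathcal C|\pto0$ along every parameter sequence.
\end{definition}

Exponentiating the endpoints gives an interval for the ratio itself.

\subsection{Differential privacy}

Group sizes are public, and two datasets are neighbors if one individual's outcome differs. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\prob(\mathcal M(D)\in E)\le e^\varepsilon\prob(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. The vector of all $2K$ counts has sensitivity $1$. Independent Laplace noise of variance $2/\varepsilon^2$ on each count therefore gives $(\varepsilon,0)$-DP, and Gaussian noise with a variance depending only on $(\varepsilon,\delta)$ gives $(\varepsilon,\delta)$-DP~\cite{DR14}. All our procedures are post-processing, so they use no additional privacy budget.

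\section{Theoretical results}

We first define the information $I$ and the estimator. We then state the two theorems on coverage and width, and finally read off the noise thresholds.

\subsection{Setting}\label{subsec:setting}

The analyst observes $\wt X_k=X_k+N_{x,k}$ and $\wt Y_k=Y_k+N_{y,k}$. The noise variables are centered, independent of each other and of the counts, and either all Gaussian or all Laplace. Their variances $\sigma_{x,k}^2,\sigma_{y,k}^2>0$ are known. Let $\wt p_k=\wt X_k/m_k$ and $\wt q_k=\wt Y_k/n_k$, without clipping, and define
\[
s_{x,k}=\frac1{m_k}+\frac{\sigma_{x,k}^2}{m_k^2},\qquad
s_{y,k}=\frac1{n_k}+\frac{\sigma_{y,k}^2}{n_k^2},\qquad
s_k=\max(s_{x,k},s_{y,k}).
\]
The information in the release is $I=J(1)$, where
\begin{equation}\label{eq:info}
J(r)=\sum_{k=1}^K\frac1{s_k+r^2s_k^\nu},
\qquad
\nu=\begin{cases}
1&\text{for the RR},\\
3/2&\text{for the OR with Laplace noise},\\
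2&\text{for the OR with Gaussian noise}.
\end{cases}
\end{equation}

For the RR we assume nothing about the design. For the OR, our standing assumptions are that, for a fixed $\Lambda\ge1$ and every $k$:
\begin{description}
\item[(A1)] $s_k\le\Lambda\,(1+\min(s_{x,k},s_{y,k}))$;
\item[(A2)] if the noise is Laplace, then $s_k\le\Lambda\exp(\sqrt{n_k})$.
\end{description}
Both hold automatically when $s_k\le1$, so they impose no restriction in the setting of~\cite{SL26}. Neither compares different tables.

Call table $k$ \emph{noise-dominated} if $\sigma_{x,k}>m_k$ and $\sigma_{y,k}>n_k$. Under (A1),
\begin{equation}\label{eq:dichotomy}
\frac{\sigma_{x,k}^2}{m_k^2}\asymp\frac{\sigma_{y,k}^2}{n_k^2}\asymp s_k>1
\ \text{ if table $k$ is noise-dominated},
\qquad s_k\le3\Lambda\ \text{ otherwise}.
\end{equation}

\textbf{Estimating functions.} Throughout, $t=\tanh(\ell/2)$ and $t^*=\tanh(\ell^*/2)$. Let $d(p,q)=p+q$ for the RR and $d(p,q)=p+q-2pq$ for the OR, and put
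\[
g_\ell(p,q)=p-q-t\,d(p,q).
\]
For $p,q\in(0,1)$, this vanishes exactly when the log ratio equals $\ell$. Hence
\begin{equation}\label{eq:g}
g_\ell(p_k,q_k)=(t^*-t)\,d(p_k,q_k),\qquad \eta\le d(p_k,q_k)\le2.
\end{equation}
Since $g_\ell$ is affine in each argument, the Mantel--Haenszel function
\begin{equation}\label{eq:mh}
h_k(\ell)=g_\ell(\wt p_k,\wt q_k)
\end{equation}
is unbiased for \eqref{eq:g}. We use it in all cases but the following one.

\textbf{Laplace perturbations.} Consider the OR in a noise-dominated table with Laplace noise. The product $\wt p_k\wt q_k$ in \eqref{eq:mh} has variance of order $s_k^2$, and we can almost eliminate it. Write $n=n_k$ and $u=2q-1$, and define the following polynomials in $q$, all of degree at most $n$:
\[
M_\ell=\sum_{j=0}^{n-1}(-tu)^j,\qquad A_\ell=(-tu)^n,\qquad B_\ell=(1+t)qM_\ell-q.
\]
Because $g_\ell=p(1+tu)-(1+t)q$, we have $g_\ell M_\ell=p-q-pA_\ell-B_\ell$. The only term involving both $p$ and $q$ is now exponentially small in $n$.

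To estimate a polynomial $P$ of degree at most $n$ at $q_k$, write it in Bernstein form, $P(q)=\sum_{y=0}^n\kappa_y\binom nyq^y(1-q)^{n-y}$. Let $F_0$ interpolate the points $(y,\kappa_y)$ piecewise linearly, with the two end pieces continued to all of $\R$. Set
\[
F(z)=F_0(z)+\sum_{y=1}^{n-1}(\kappa_{y+1}-2\kappa_y+\kappa_{y-1})\,\omega(z-y),
\qquad \omega(x)=-\tfrac12|x|(1-|x|)_+^2.
\]
The function $\omega$ vanishes at the integers, and its derivative is continuous except for a jump of $-1$ at $0$. So $F(y)=\kappa_y$, the derivative $F'$ is Lipschitz, and $F''=0$ outside $[0,n]$. (This is the Catmull--Rom spline.) With the Laplace scale $b=\sigma_{y,k}/\sqrt2$, define
\[
U[P]=F(\wt Y_k)-b^2F''(\wt Y_k).
\]
Two integrations by parts against the Laplace density give $\E[U[P]\mid Y_k]=F(Y_k)$, and hence $\E U[P]=P(q_k)$. The map $U$ is linear, with $U[1]=1$ and $U[q]=\wt q_k$. For these tables we replace \eqref{eq:mh} by
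\begin{equation}\label{eq:corrected}
h_k(\ell)=\wt p_k-\wt q_k-\wt p_k\,U[A_\ell]-U[B_\ell].
\end{equation}

The next lemma, proved in Appendix~\ref{app:moments}, covers both \eqref{eq:mh} and \eqref{eq:corrected}. Primes on $h_k$ denote derivatives in $\ell$.

\begin{lemma}[Moments of the estimating functions]\label{lem:moments}
Let $v_k=s_k+(\ell^*)^2s_k^\nu$. Under the standing assumptions, for all $|\ell|\le L$:
\begin{enumerate}
\item[(a)] $\E h_k(\ell^*)=0$, and $c\le\E h_k(\ell)/(\ell^*-\ell)\le C$ if $\ell\ne\ell^*$. Moreover, $|\E h_k'(\ell)|+|\E h_k''(\ell)|\le C$.
\item[(b)] $h_k(0)=\wt p_k-\wt q_k$, and $\Var h_k'(\ell)+\Var h_k''(\ell)\le C(s_k+s_k^\nu)$.
\item[(c)] $\E h_k(\ell^*)^2\asymp v_k$ and $\E h_k(\ell^*)^4\le C(1+s_k)v_k^2$.
\end{enumerate}
\end{lemma}

\textbf{The estimator.} Group the tables into classes $G_0=\{k:s_k<2\}$ and $G_j=\{k:2^j\le s_k<2^{j+1}\}$ for $j\ge1$. For the OR only, discard every class with $\sum_{k\in G_j}1/s_k<I^{2/3}$. This step depends only on the design. It prevents a few small tables from dominating the variance when $\ell^*$ is near $0$. Let $w_k=1/(s_k+s_k^\nu)$ for retained tables and $w_k=0$ for the others. Since $\nu\ge3/2$ for the OR, the discarded tables contribute at most $I^{2/3}\sum_{j\ge0}2^{-j/2}$ to $I$. Thus
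\begin{equation}\label{eq:weights}
I-4I^{2/3}\le\sum_kw_k\le I.
\end{equation}
Define $T(\ell)=\sum_kw_kh_k(\ell)$, and let $\wt\ell$ be a zero of $T$ closest to the origin. When only \eqref{eq:mh} is used, $T$ is affine in $t$ and $\wt\ell$ has a closed form.

\begin{lemma}[Consistency of the pooled estimator]\label{lem:consistency}
Under the standing assumptions, let $I\to\infty$ and put $D=-\E T'(\ell^*)$. Then $D\asymp I$, the zero $\wt\ell$ exists with probability tending to one, $\wt\ell-\ell^*=O_p(I^{-1/2})$, and
\[
\wt\ell-\ell^*=(1+o_p(1))\,T(\ell^*)/D,\qquad T'(\wt\ell)=-(1+o_p(1))\,D.
\]
\end{lemma}

\begin{proof}
Take any deterministic weights $a_k$ and any $L'\le L$, and let $Z=\sum_ka_k(h_k-\E h_k)$. Bounding $|Z(\ell)|$ by $|Z(0)|+\int_{-L'}^{L'}|Z'|$ and using Lemma~\ref{lem:moments}(b), we get
\begin{equation}\label{eq:sup}
\E\sup_{|\ell|\le L'}|Z(\ell)|\le C\Big(\sum_ka_k^2\big(s_k+(L')^2s_k^\nu\big)\Big)^{1/2}.
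\end{equation}
For $a_k=w_k$ and $L'=L$, this gives $\sup|T-\E T|=O_p(\sqrt I)$ on $[-L,L]$. The same argument applied to $Z'$ gives $\sup|T'-\E T'|=O_p(\sqrt I)$.

By Lemma~\ref{lem:moments}(a) and \eqref{eq:weights}, we have $\E T(\ell)/(\ell^*-\ell)\asymp I$, so $D\asymp I$. With probability tending to one, $T(-L)>0>T(L)$, and then $\wt\ell$ exists and lies in $[-L,L]$. It satisfies $cI|\wt\ell-\ell^*|\le\sup|T-\E T|$, which gives the rate. Since $|\E T''|\le CI$, we have $T'=-D+O_p(\sqrt I)$ uniformly between $\ell^*$ and $\wt\ell$. The mean value theorem completes the proof. \qed
\end{proof}

\subsection{Confidence Intervals}

Let $\mathcal L$ be the set of retained tables with $s_k\le I^{-1/3}$, and let $\mathcal S$ be the set of the other retained tables. We estimate variances by plug-in on $\mathcal L$ and by squared residuals on $\mathcal S$. For $k\in\mathcal L$, let $\bar p_k,\bar q_k$ be the projections of $\wt p_k,\wt q_k$ onto $[0,1]$, and let $(\wh\beta_{x,k},\wh\beta_{y,k})=\nabla g_{\wt\ell}(\bar p_k,\bar q_k)$. Define
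\begin{align*}
\wh V_S&=\sum_{k\in\mathcal S}w_k^2h_k(\wt\ell)^2
+\sum_{k\in\mathcal L}w_k^2\Big(\wh\beta_{x,k}^2\frac{\bar p_k(1-\bar p_k)}{m_k}+\wh\beta_{y,k}^2\frac{\bar q_k(1-\bar q_k)}{n_k}\Big),\\
\wh V_R&=\sum_{k\in\mathcal L}w_k^2\Big(\wh\beta_{x,k}^2\frac{\sigma_{x,k}^2}{m_k^2}+\wh\beta_{y,k}^2\frac{\sigma_{y,k}^2}{n_k^2}\Big),
\qquad \wh V=\wh V_S+\wh V_R,
\qquad \se=\frac{\wh V^{1/2}}{|T'(\wt\ell)|}.
\end{align*}
Let $N_0$ be standard normal and let $N^\circ_{x,k},N^\circ_{y,k}$ be fresh copies of the noise variables, all independent of each other and of the data. The critical value $\wh z$ is the $(1-\alpha)$ quantile of $|\wh\Gamma|$ given the data, where
\[
\wh\Gamma=\wh V^{-1/2}\bigg(\wh V_S^{1/2}N_0+\sum_{k\in\mathcal L}w_k\Big(\wh\beta_{x,k}\frac{N^\circ_{x,k}}{m_k}+\wh\beta_{y,k}\frac{N^\circ_{y,k}}{n_k}\Big)\bigg).
\]
If the noise is Gaussian or $\mathcal L$ is empty, $\wh z$ is simply the normal quantile $z_{1-\alpha/2}$. If any of these quantities is undefined, we report the whole line.

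\begin{theorem}\label{thm:main}
Consider either ratio and either noise family, under the standing assumptions of Subsection~\ref{subsec:setting}. If $I\to\infty$, then the interval $\mathcal C=[\wt\ell\pm\wh z\,\se]$ satisfies
\[
\prob(\ell^*\in\mathcal C)\to1-\alpha
\qquad\text{and}\qquad
\prob\big(|\mathcal C|\le CI^{-1/2}\big)\to1.
\]
If all the $s_k$ are equal, the bound $CI^{-1/2}$ can be replaced by $CJ(\ell^*)^{-1/2}$.
\end{theorem}

Computing $\mathcal C$ does not require knowledge of $\eta$ or $\Lambda$. The proof is in Appendix~\ref{app:main}. It first separates the privacy noise of the tables in $\mathcal L$ from the rest of $T(\ell^*)$, and shows that the rest obeys a central limit theorem. It then shows that both variances are estimated consistently, and finally compares the studentized estimator with $\wh\Gamma$.

\textbf{The single-table case.} For $K=1$, the condition $I\to\infty$ says that $m_1,n_1\to\infty$, $\sigma_{x,1}=o(m_1)$ and $\sigma_{y,1}=o(n_1)$. Since $1/s_1\ge I$, the table is eventually retained and lies in $\mathcal L$. Whenever $\wt p_1,\wt q_1\in(0,1)$, the zero $\wt\ell$ is the plug-in log ratio. Implicit differentiation of $g_\ell(p,q)=0$ then shows that $\se$ is its delta-method standard error. For the RR, for example,
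\[
\se^{\,2}=\frac1{\wt X_1}-\frac1{m_1}+\frac1{\wt Y_1}-\frac1{n_1}+\frac{\sigma_{x,1}^2}{\wt X_1^2}+\frac{\sigma_{y,1}^2}{\wt Y_1^2}.
\]
Under Gaussian noise, $\mathcal C$ thus equals the interval of \cite[Thms.~2 and~3]{SL26} with probability tending to one. Theorem~\ref{thm:main} recovers those results without the requirement of comparable group sizes. For Laplace noise, it widens the range $\sigma=o(\sqrt n)$ covered there to $\sigma=o(n)$.

\subsubsection{The Optimal Width in Finite Samples}

The next theorem involves no limit. It identifies the best achievable width at each parameter value as
\[
\rho=\min\big\{1,\ J(\ell^*)^{-1/2},\ |\ell^*|+J(0)^{-1/2}\big\}.
\]

\begin{theorem}\label{thm:width}
Let $\alpha<1/3$, and fix a design satisfying the standing assumptions of Subsection~\ref{subsec:setting}.
\begin{enumerate}
\item[(a)] There is an interval $\mathcal C'$, depending on $\eta$ and $\Lambda$, such that at every point of $\Theta$,
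\[
\prob(\ell^*\in\mathcal C')\ge1-\alpha\qquad\text{and}\qquad\prob(|\mathcal C'|\le C\rho)\ge1-\alpha.
\]
\item[(b)] Let $\mathcal C''$ be any possibly randomized interval that is computed from the released counts and has coverage at least $1-\alpha$ throughout $\Theta$. Then at every point of $\Theta\cap[2\eta,1-2\eta]^{2K}$,
\[
\prob(|\mathcal C''|\ge c\rho)\ge1-3\alpha.
\]
This part does not require (A2).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:width}. For the RR, and for the OR with $|\ell^*|$ bounded away from zero, $\rho$ has order $\min(1,I^{-1/2})$. Applying (b) with a slightly larger $\alpha$, we conclude that \emph{valid shrinking intervals exist if and only if $I\to\infty$}. In these cases the interval of Theorem~\ref{thm:main} has width of optimal order. If the $s_k$ are equal and $I\ge1$, then $J(\ell^*)^{-1/2}\le J(0)^{-1/2}+|\ell^*|\le L$. Hence $\rho\asymp J(\ell^*)^{-1/2}$, and that interval has optimal order near $\ell^*=0$ as well.

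\subsection{How much noise can inference tolerate?}

For equal tables the criterion is explicit, and (A2) can be dispensed with.

\begin{corollary}\label{cor:threshold}
Let $\alpha<1/3$. Suppose that every group has size $n$, every noise variable has variance $\sigma^2$, and $nK\to\infty$. Valid shrinking intervals exist if and only if $\sigma=o(nK^\gamma)$, where
\[
\gamma=\begin{cases}
1/2&\text{for the RR, with either noise},\\
1/3&\text{for the OR with Laplace noise and }n\to\infty,\\
1/4&\text{for the OR with Laplace noise and fixed }n,\\
1/4&\text{for the OR with Gaussian noise}.
\end{cases}
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}, and Table~\ref{table:rates} lists the corresponding widths.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{7pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcccc@{}}
\toprule
Statistic and noise & Sampling & Perturbation & Curvature & Tolerable $\sigma$\\
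\midrule
Log RR, either & $n^{-1/2}$ & $\sigma/n$ & none & $o(nK^{1/2})$\\
Log OR, Laplace & $n^{-1/2}$ & $\sigma/n$ & $|\ell^*|(\sigma/n)^{3/2}$ & $o(nK^{1/3})$\\
Log OR, Gaussian & $n^{-1/2}$ & $\sigma/n$ & $|\ell^*|(\sigma/n)^{2}$ & $o(nK^{1/4})$\\
\bottomrule
\end{tabular}
\smallskip
\caption{For $K$ equal tables with $I\ge1$, the optimal width has the order of $K^{-1/2}$ times the sum of the three middle columns. The second row assumes (A2).}
\label{table:rates}
\end{table}

The exponents have a geometric explanation. Pairs $(p,q)$ with a given RR lie on a line, so the average risks determine the RR. Pairs with a given OR other than $1$ lie on a curved arc, and mixtures on two different arcs can have the same average risks. The analyst must then learn something beyond the means. Under heavy Gaussian noise, this costs a variance of order $(\sigma/n)^4$ per table. Under Laplace noise, a released count falls in $[0,n]$ with probability of order $n/\sigma$, and the kink of the density makes such counts unusually informative. The term $b^2F''$ in $U$ uses these counts and lowers the cost to order $(\sigma/n)^3$.

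Shoham and Ligett observe that, for one table, privacy matters mainly where non-private inference is already fragile. With many tables this is no longer so. The non-private width $(nK)^{-1/2}$ can be arbitrarily small, while the factor by which privacy inflates it does not decrease with $K$.

\section{Worked examples}\label{sec:examples}

The numbers below are limits computed in closed form; we report no simulations.

\subsubsection*{One table with Laplace noise.}
Take two groups of size $n$ with equal risks, and $\sqrt n\ll\sigma\ll n$. The studentized log ratio converges to $(N_1-N_2)/2$, where $N_1,N_2$ are independent Laplace variables of scale $1$. We have $\prob(|N_1-N_2|>x)=(1+x/2)e^{-x}$. So the variance-substitution interval suggested in~\cite{SL26} has limiting coverage $0.941$ at nominal level $0.95$. The interval of Theorem~\ref{thm:main} has limiting coverage $0.95$.

\subsubsection*{Many tables with Gaussian noise.}
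Take $n=10$ and $\sigma=20$. Let half of the tables have $(p,q)=(1/2,1/5)$ and half have $(p,q)=(4/5,1/2)$, so that the common OR is $4$. The OR of the summed table converges to $(13/7)^2\approx3.45$. Applying the single-table interval to that table therefore gives coverage tending to $0$. Our estimator has asymptotic standard error $33.6/\sqrt K$, compared with $1.02/\sqrt K$ without noise. About $80\%$ of its variance comes from the product of the errors in $\wt p_k$ and $\wt q_k$, which the delta method ignores. Omitting this term would lower the limiting coverage from $0.95$ to $0.61$.

\section{Conclusion}

We extended the noise-adjusted intervals of~\cite{SL26} from one large table to collections of tables of any size, under a condition that is necessary as well as sufficient, and we found the optimal width. The odds ratio tolerates less noise than the relative risk, and with growing groups it tolerates more Laplace noise than Gaussian noise. Our widths are optimal only up to constants, and our lower bounds concern these additive releases and not every DP mechanism. Risks tending to $0$ or $1$, and the optimal width when (A1) or (A2) fails, remain open.

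\newpage
\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

\begin{proof}
We drop the index $k$, except in the true risks $p_k,q_k$. Put $t_1=\tanh(L/2)<1$. On $[-L,L]$ we have $|t|\le t_1$ and $dt/d\ell\asymp1$, so $|t|\asymp|\ell|$. The function $h$ is a polynomial in $t$, so differentiation commutes with expectation. Setting $t=0$ gives $h(0)=\wt p-\wt q$ in both constructions. The errors $\xi=\wt p-p_k$ and $\zeta=\wt q-q_k$ are independent and centered, with
\[
\Var\xi\asymp s_x,\qquad\Var\zeta\asymp s_y,\qquad\E\xi^4\le Cs_x^2,\qquad\E\zeta^4\le Cs_y^2.
\]

\emph{The function \eqref{eq:mh}.} Part (a) follows from \eqref{eq:g}. Both $h'$ and $h''$ are bounded multiples of $d(\wt p,\wt q)$. Its variance is at most $Cs$ for the RR and at most $C(s+s^2)$ for the OR. For the OR with Laplace noise, \eqref{eq:mh} is used only when $s\le3\Lambda$. This proves (b). For (c), write
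\begin{equation}\label{eq:expand}
h(\ell^*)=\beta_x\xi+\beta_y\zeta+\beta_{xy}\xi\zeta,\qquad(\beta_x,\beta_y)=\nabla g_{\ell^*}(p_k,q_k),
\end{equation}
where $\beta_{xy}=0$ for the RR and $\beta_{xy}=2t^*$ for the OR. Both $|\beta_x|$ and $|\beta_y|$ lie in $[1-t_1,2]$, and the three terms are uncorrelated. Therefore
\[
\E h(\ell^*)^2\asymp s+\beta_{xy}^2s_xs_y,\qquad\E h(\ell^*)^4\le C(s+\beta_{xy}^2s_xs_y)^2.
\]
It remains to check that $s+\beta_{xy}^2s_xs_y\asymp v$. For the RR, and whenever $s\le3\Lambda$, both sides have order $s$. For the OR with Gaussian noise, the claim follows from $s_xs_y\le s^2\le\Lambda(s+s_xs_y)$, which holds by (A1).

\emph{Bounds for $U$.} From now on the table is noise-dominated and the noise is Laplace. So $s>1$, $n/b\le\sqrt2$ and $b/n\asymp\sqrt s$, by \eqref{eq:dichotomy}. For $P=\sum_{j\le n}P_ju^j$, let $\|P\|_*=\sum_j(1+j)^2|P_j|$.

The Bernstein coefficient $\kappa_y$ of $u^j$ is the conditional expectation, given $Y=y$, of a product of $j$ distinct outcomes coded as $\pm1$. It therefore lies in $[-1,1]$. The Bernstein coefficients of $P'$ in degree $n-1$ are $n(\kappa_{y+1}-\kappa_y)$, and those of $P''$ in degree $n-2$ are $n(n-1)(\kappa_{y+1}-2\kappa_y+\kappa_{y-1})$. Hence
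\[
|\kappa_y|\le\|P\|_*,\qquad
|\kappa_{y+1}-\kappa_y|\le\frac{C\|P\|_*}{n},\qquad
|\kappa_{y+1}-2\kappa_y+\kappa_{y-1}|\le\frac{C\|P\|_*}{n^2}.
\]
It follows that $|F(z)|\le C\|P\|_*(1+|z|/n)$ and $|F''|\le C\|P\|_*n^{-2}\mathbf 1_{[0,n]}$. The density of $\wt Y$ is at most $1/(2b)$, so $\prob(0\le\wt Y\le n)\le Cs^{-1/2}$. For $a\in\{2,4\}$ we obtain
\begin{equation}\label{eq:U}
\E|F(\wt Y)|^a\le C\|P\|_*^a\,s^{a/2},\qquad
\E|U[P]|^a\le C\|P\|_*^a\,s^{a-1/2}.
\end{equation}

\emph{The function \eqref{eq:corrected}: upper bounds.} By independence, $\E h(\ell)=g_\ell(p_k,q_k)M_\ell(q_k)$. The factor $M_\ell=(1-A_\ell)/(1+tu)$ lies between $(1-t_1)/2$ and $1/(1-t_1)$. Termwise differentiation shows that its first two derivatives in $\ell$ are bounded. Together with \eqref{eq:g}, this proves (a).

Next, $B_\ell=\frac{1+u}2\big[t+(1+t)\sum_{j=1}^{n-1}(-t)^ju^j\big]$. Also, (A2) gives $\sqrt s\,n^4t_1^n\le C$. For $i=1,2$ we therefore have
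\[
\|B_\ell\|_*+\sqrt s\,\|A_\ell\|_*\le C|t|,\qquad
\|\partial_\ell^iB_\ell\|_*+\sqrt s\,\|\partial_\ell^iA_\ell\|_*\le C.
\]
The variable $\wt p$ is independent of $\wt Y$ and satisfies $\E|\wt p|^a\le Cs^{a/2}$. So \eqref{eq:U} yields
\[
\E h'(\ell)^2+\E h''(\ell)^2\le Cs^{3/2},\qquad
\E|h(\ell^*)|^a\le C\big(s^{a/2}+|t^*|^as^{a-1/2}\big).
\]
These inequalities give (b) and the upper bounds in (c).

\emph{The function \eqref{eq:corrected}: lower bound.} Take $\ell=\ell^*$, and write $h=h(\ell^*)$ and $t=t^*$. Conditioning on $\wt X$ gives
\begin{equation}\label{eq:lowvar}
\E h^2\ge(1-A_\ell(q_k))^2\Var\wt p\ge cs.
\end{equation}
Conditioning on $\wt Y$ gives $\E h^2\ge\E U[P]^2$, where
\[
P(q)=g_\ell(p_k,q)M_\ell(q)=(p_k-\phi_\ell(q))(1-A_\ell(q)),
\qquad\phi_\ell(q)=\frac{(1+t)q}{1+tu}.
\]
Here $\|P\|_*\le C$. Since $\phi_\ell'(q)=(1-t^2)/(1+tu)^2$, we have
\[
\Big|P'(1)-P'(0)-\frac{4t}{1-t^2}\Big|\le Cn|t|^n.
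\]
So there is an $n_0$, depending only on $\eta$, such that $|P'(1)-P'(0)|\ge3|t|$ for $n\ge n_0$. If $n<n_0$, then $s\le C$ by (A2), and \eqref{eq:lowvar} suffices.

Suppose that $n\ge n_0$. The spline of $P$ satisfies $F'(0)=\kappa_1-\kappa_0=P'(0)/n$, and likewise $F'(n)=P'(1)/n$. On $[0,n]$, the density of $\wt Y$ is at least $e^{-n/b}/(2b)\ge c/b$. By the Cauchy--Schwarz inequality,
\[
\E\big(b^2F''(\wt Y)\big)^2\ge cb^3\int_0^n(F'')^2\ge\frac{cb^3}{n}\big(F'(n)-F'(0)\big)^2\ge ct^2s^{3/2}.
\]
The left side is at most $2\E U[P]^2+2\E F(\wt Y)^2\le2\E h^2+Cs$, by \eqref{eq:U}. Combining this with \eqref{eq:lowvar} gives $\E h^2\ge cv$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We may assume $I\ge1$. Let $V_k=w_k^2\E h_k(\ell^*)^2\asymp w_k^2v_k$ and $V=\sum_kV_k\le CI$. Lemma~\ref{lem:consistency} gives $\wt\ell-\ell^*=O_p(\sqrt V/I)$. Retained tables in $G_0$ have $V_k\asymp w_k\asymp1/s_k$. Tables in $\mathcal L$ have $s_k\le1$, so they lie in $G_0$ and use \eqref{eq:mh}. In particular,
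\begin{equation}\label{eq:Lsum}
\sum_{k\in\mathcal L}w_k\le CV.
\end{equation}

\emph{Step 1: the law of $T(\ell^*)$.} We claim that $(1+s_k)V_k\le CI^{-1/3}V$ for every $k\in\mathcal S$. There are three cases.
\begin{itemize}
\item For the RR, $V_k\asymp1/s_k$ and $V\asymp I$. So $(1+s_k)V_k\le CI^{1/3}\le CI^{-2/3}V$.
\item For the OR with $k\in G_0$, again $(1+s_k)V_k\le CI^{1/3}$. Since $G_0$ was retained, $V\ge cI^{2/3}$.
\item For the OR with $k\in G_j$ and $j\ge1$, the retained class $G_j$ has at least $2^jI^{2/3}$ members, all with variances comparable to $V_k$. So $V\ge c\,2^jI^{2/3}V_k$.
\end{itemize}
This proves the claim. By Lemma~\ref{lem:moments}(c),
\begin{equation}\label{eq:lyap}
\sum_{k\in\mathcal S}w_k^4\,\E h_k(\ell^*)^4\le CI^{-1/3}V^2.
\end{equation}

Applying \eqref{eq:expand} on $\mathcal L$, write $T(\ell^*)=S+R+Q$, where
\begin{align*}
S&=\sum_{k\in\mathcal S}w_kh_k(\ell^*)+\sum_{k\in\mathcal L}w_k\Big(\beta_{x,k}\frac{X_k-m_kp_k}{m_k}+\beta_{y,k}\frac{Y_k-n_kq_k}{n_k}\Big),\\
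R&=\sum_{k\in\mathcal L}w_k\Big(\beta_{x,k}\frac{N_{x,k}}{m_k}+\beta_{y,k}\frac{N_{y,k}}{n_k}\Big),
\qquad Q=\beta_{xy}\sum_{k\in\mathcal L}w_k\xi_k\zeta_k.
\end{align*}
The three parts are centered and uncorrelated, and $S$ is independent of $R$. By \eqref{eq:Lsum}, $\Var Q\le C\sum_{\mathcal L}w_ks_k\le CI^{-1/3}V$. With $V_S=\Var S$ and $V_R=\Var R$, we thus have $V_S+V_R=(1+o(1))V$.

Expand the counts in the second sum of $S$ into individual Bernoulli variables. Since $w_k\le1/s_k\le\min(m_k,n_k)$, each resulting summand is bounded by a constant. Their fourth moments therefore add up to at most $CV$. If $\mathcal L$ is nonempty, then $V\ge cI^{1/3}$, so this total is $o(V^2)$. Together with \eqref{eq:lyap}, this shows that $S$ is a sum of independent centered variables whose fourth moments add up to $o(V^2)$.

Let $R^\circ$ be $R$ computed from the fresh noise variables, and put
\[
\Gamma=(V_S^{1/2}N_0+R^\circ)/(V_S+V_R)^{1/2}.
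\]
This is a sum of independent Gaussian or Laplace variables whose variances $x_i$ add up to $1$. Its characteristic function at $\theta$ is positive and at most $\prod_i(1+x_i\theta^2/2)^{-1}\le(1+\theta^2/2)^{-1}$. By Fourier inversion, its density is at most $1/\sqrt2$.

It suffices to prove the coverage statement along a further subsequence of any given subsequence. We may therefore assume that $V_S/V$ converges and, by tightness, that $R/\sqrt V$ converges in distribution. Then $\Gamma\dto\Gamma_\infty$ for some $\Gamma_\infty$, which has no atoms by the density bound. If $\lim V_S/V>0$, Lyapunov's theorem applies to $S$. Otherwise $S/\sqrt V\pto0$. In both cases, independence of $S$ and $R$ gives
\begin{equation}\label{eq:limit}
T(\ell^*)/\sqrt V\dto\Gamma_\infty.
\end{equation}

\emph{Step 2: the variance estimates.} By \eqref{eq:lyap} and Chebyshev's inequality,
\[
\sum_{k\in\mathcal S}w_k^2h_k(\ell^*)^2=\sum_{k\in\mathcal S}V_k+o_p(V).
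\]
With suprema over $[-L,L]$, we have $\sup|h_k'|\le|h_k'(0)|+\int_{-L}^L|h_k''|$. So Lemma~\ref{lem:moments}(a,b) gives $\E\sup|h_k'|^2\le C(1+1/w_k)$. Since $w_k\le I^{1/3}$ on $\mathcal S$, it follows that $\sum_{\mathcal S}w_k^2\sup|h_k'|^2=O_p(I^{4/3})$. Hence
\[
\sum_{k\in\mathcal S}w_k^2\big(h_k(\wt\ell)-h_k(\ell^*)\big)^2=O_p(VI^{-2})\,O_p(I^{4/3})=o_p(V).
\]
By the triangle inequality, $\sum_{\mathcal S}w_k^2h_k(\wt\ell)^2=\sum_{\mathcal S}V_k+o_p(V)$.

For $k\in\mathcal L$, let $e_k=|\bar p_k-p_k|+|\bar q_k-q_k|+|\tanh(\wt\ell/2)-t^*|\le4$. The first two terms have expectation at most $\sqrt{s_k}\le I^{-1/6}$. The third is $o_p(1)$ and does not depend on $k$. So \eqref{eq:Lsum} gives $\sum_{\mathcal L}w_ke_k=o_p(V)$. The gradient of $g_\ell$ is bounded and Lipschitz in $(p,q,t)\in[0,1]^2\times[-1,1]$. Each plug-in term of $\wh V_S$ and $\wh V_R$ therefore differs from its true value by at most $Cw_k^2s_ke_k\le Cw_ke_k$. We conclude that
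\[
\wh V_S=V_S+o_p(V),\qquad\wh V_R=V_R+o_p(V),\qquad\wh V/V\pto1.
\]
Likewise, given the data, the noise sum in $\wh\Gamma$ differs from $R^\circ$ by a variable with second moment at most $C\sum_{\mathcal L}w_ke_k^2=o_p(V)$. Thus
\begin{equation}\label{eq:couple}
\E\big[(\wh\Gamma-\Gamma)^2\mid\text{data}\big]\pto0.
\end{equation}

\emph{Step 3: coverage and width.} By Lemma~\ref{lem:consistency}, \eqref{eq:limit} and Step 2, the statistic $W=(\wt\ell-\ell^*)/\se$ converges in distribution to $\Gamma_\infty$. Let $\Psi$ be the distribution function of $|\Gamma_\infty|$, and let $\wh\Psi$ be that of $|\wh\Gamma|$ given the data. The function $\Psi$ is continuous, and $\Gamma$ is independent of the data. So \eqref{eq:couple} and P\'olya's theorem give $\sup|\wh\Psi-\Psi|\pto0$. It follows that $\wh\Psi(|W|)=\Psi(|W|)+o_p(1)$ is asymptotically uniform on $[0,1]$. When $\wh V>0$, the function $\wh\Psi$ is continuous and strictly increasing on $[0,\infty)$. Therefore
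\[
\prob(\ell^*\in\mathcal C)=\prob\big(\wh\Psi(|W|)\le1-\alpha\big)+o(1)\to1-\alpha.
\]

Finally, $\wh\Gamma$ has conditional variance $1$, so $\wh z\le\alpha^{-1/2}$. With probability tending to one, $|\mathcal C|\le C\sqrt V/I\le CI^{-1/2}$. If the $s_k$ are equal, then $\sqrt V/I\asymp(v_1/K)^{1/2}=J(\ell^*)^{-1/2}$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:width}}\label{app:width}

\begin{proof}[of part (a)]
Let $r_0=J(0)^{-1/2}$. If $r_0\ge1$, then $\rho=1$ and we report $[-L,L]$. Otherwise, put $r^*=|\ell^*|+r_0\le L$. We first estimate $r^*$ up to a constant factor, and then use weights adapted to it.

The statistic $D_0=r_0^2\sum_k(\wt p_k-\wt q_k)/s_k$ has variance at most $2r_0^2$. By \eqref{eq:g} with $\ell=0$, it satisfies $|\E D_0|\asymp|\ell^*|$. Let $\wh r$ be the smallest integer power of $2$ that is at least $|D_0|+4r_0/\sqrt\alpha$. With probability at least $1-\alpha/2$, we have $|D_0-\E D_0|\le2r_0/\sqrt\alpha$, and then
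\begin{equation}\label{eq:pilot}
c_0r^*\le\wh r\le C_0r^*
\end{equation}
for constants $c_0,C_0$ depending only on $\eta$ and $\alpha$.

For $r>0$, let $T_r=\sum_{k=1}^Kh_k/(s_k+r^2s_k^\nu)$. Let $\ell_r$ minimize $|T_r|$ over the range $|\ell|\le\min(L,r/c_0)$. Fix a deterministic $r\in[c_0r^*,C_0r^*]$. The range then contains $\ell^*$, so $|\ell_r-\ell^*|\le2r/c_0$ and $|T_r(\ell_r)|\le|T_r(\ell^*)|$. By Lemma~\ref{lem:moments}(a),
\begin{equation}\label{eq:argmin}
cJ(r)\,|\ell_r-\ell^*|\le2\sup|T_r-\E T_r|,
\end{equation}
with the supremum over the same range. By \eqref{eq:sup}, the right side has expectation at most $CJ(r)^{1/2}$.

Only a bounded number of powers of $2$ lie in $[c_0r^*,C_0r^*]$. Markov's inequality and a union bound therefore give a constant $C_1$ such that, with probability at least $1-\alpha$, \eqref{eq:pilot} holds and
\[
\ell^*\in\mathcal C'\coloneqq\big[\ell_{\wh r}\pm C_1\min\{\wh r,J(\wh r)^{-1/2}\}\big].
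\]
On this event, $|\mathcal C'|\le C\min\{r^*,J(r^*)^{-1/2}\}$, because changing $r$ by a bounded factor changes $J(r)$ by a bounded factor. If $|\ell^*|\ge r_0$, then $J(r^*)\ge J(\ell^*)/4$. If $|\ell^*|<r_0$, then $r^*\le2r_0\le2J(\ell^*)^{-1/2}$. Since also $r^*\le L$, in both cases $|\mathcal C'|\le C\rho$. \qed
\end{proof}

\begin{proof}[of part (b)]
Fix the parameter point and a small $\Delta>0$. Let $\ell'=\ell^*+\Delta$ if $\ell^*\ge0$, and $\ell'=\ell^*-\Delta$ otherwise. For each table we will choose a prior on pairs in $[\eta,1-\eta]^2$ with log ratio $\ell'$. Let $\mathbb Q$ be the law of the release when the pairs are drawn independently from these priors. Since $\mathbb Q$ is a mixture over points of $\Theta$ with log ratio $\ell'$, we have $\mathbb Q(\ell'\in\mathcal C'')\ge1-\alpha$.

Let $H_k^2=\int(\sqrt{d\prob_k}-\sqrt{d\mathbb Q_k})^2$ be the squared Hellinger distance between the two laws of table $k$. The total variation distance between $\prob$ and $\mathbb Q$ is at most $(\sum_kH_k^2)^{1/2}$. If this is at most $\alpha$, then
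\begin{equation}\label{eq:testing}
\prob(|\mathcal C''|\ge\Delta)\ge\prob(\ell^*\in\mathcal C'',\ \ell'\in\mathcal C'')\ge1-3\alpha.
\end{equation}
We drop the index $k$ while treating a single table, whose true risks are $z_0=(p_0,q_0)$.

\emph{Step 1: a one-point prior.} Suppose that $s=s_y$; the other case is symmetric. Keep $p_0$ and move $q_0$ so that the log ratio becomes $\ell'$. For $\Delta\le c$, the move has size at most $C\Delta\le\eta$.

Let $f$ be the density of $N_y$, write $\sigma=\sigma_y$, and let $f_q$ be the density of $\wt Y$ under risk $q\in[\eta,1-\eta]$. With $Y'\sim\mathrm{Bin}(n-1,q)$,
\begin{equation}\label{eq:deriv}
\partial_qf_q=n\,\E\big[f(\cdot-Y'-1)-f(\cdot-Y')\big],
\end{equation}
and $f_q\ge\eta\,\E[f(\cdot-Y'-1)+f(\cdot-Y')]$. By the Cauchy--Schwarz inequality, the Fisher information satisfies
\begin{align*}
\int\frac{(\partial_qf_q)^2}{f_q}
&\le\frac{n^2}\eta\int\frac{(f(\cdot-1)-f)^2}{f(\cdot-1)+f}
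\le\frac{2n^2}\eta\int\Big(\sqrt{f(\cdot-1)}-\sqrt f\Big)^2\\
&\le\frac{n^2}{2\eta}\int\frac{(f')^2}f\le\frac{n^2}{\eta\sigma^2}.
\end{align*}
It is also at most $n/(q(1-q))$, the information in the noiseless count. So it is at most $C/s$. Integrating $\partial_q\sqrt{f_q}$ along the move gives
\begin{equation}\label{eq:onepoint}
H^2\le C\Delta^2/s.
\end{equation}
Hence \eqref{eq:testing} holds with
\begin{equation}\label{eq:first}
\Delta=c\min\{1,J(0)^{-1/2}\}.
\end{equation}
For the RR, $J(\ell^*)\asymp J(0)$, and the proof is complete. It is also complete for the OR if $|\ell^*|\le J(0)^{-1/2}$, since then $\rho\le\min\{1,2J(0)^{-1/2}\}$. From now on we consider the OR with $|\ell^*|>J(0)^{-1/2}$.

\emph{Step 2: a two-point prior with unchanged mean risks.} Let $\Delta\le c|\ell^*|$, with $c$ small enough that $\Delta\le\eta/2$. Obtain $z_2=(p_2,q_2)$ from $z_0$ by adding $\eta+\ell'-\ell^*$ to the logit of $p_0$, and $\eta$ to the logit of $q_0$. Then $z_2$ has log OR $\ell'$, and both coordinates of $z_2-z_0$ lie in $[c,\eta]$.

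Put $t'=\tanh(\ell'/2)$. The quadratic $x\mapsto g_{\ell'}(z_0+x(z_2-z_0))$ has leading coefficient $2t'(p_2-p_0)(q_2-q_0)$, constant term $(t^*-t')d(z_0)$, and a root at $1$. Its other root is therefore $-\lambda$, where
\[
\lambda=\frac{(t'-t^*)\,d(z_0)}{2t'(p_2-p_0)(q_2-q_0)}.
\]
Since $t'-t^*$ has the sign of $t'$, we have $0<\lambda\le C\Delta/|\ell^*|$. This is at most $1$ if $\Delta/|\ell^*|$ is small enough. The point $z_1=z_0-\lambda(z_2-z_0)$ then lies in $[\eta,1-\eta]^2$ and has log OR $\ell'$. Let $\pi$ give mass $1/(1+\lambda)$ to $z_1$ and mass $\lambda/(1+\lambda)$ to $z_2$. Then
\begin{equation}\label{eq:prior}
\E_\pi z=z_0,\qquad\E_\pi|z-z_0|\le C\Delta/|\ell^*|.
\end{equation}

\emph{Step 3: the release is nearly linear in the risks.} Suppose that the table is noise-dominated, and put $\tau=\sigma_y/n>1$. Keep the notation $f,f_q,\sigma$ of Step 1 for the second group. Let $f_\circ=f(\cdot-nq_0)$ and $\|\varphi\|^2=\int\varphi^2/f_\circ$. We claim that
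\begin{equation}\label{eq:three}
f_{q_0}\ge cf_\circ,\qquad
\|f_\circ'\|\le\frac C\sigma,\qquad
\|f_\circ'(\cdot-x)-f_\circ'\|\le\frac{C\tau^{1-\nu}}\sigma\quad\text{for }|x|\le n.
\end{equation}
For Gaussian noise, Jensen's inequality gives $f_{q_0}/f_\circ\ge\exp(-\Var Y/(2\sigma^2))\ge c$. For Laplace noise, $f_{q_0}/f_\circ\ge e^{-n/b}\ge c$. The second claim holds because $\|f_\circ'\|^2$ equals $1/\sigma^2$ or $2/\sigma^2$.

For the third claim, center and rescale so that $f_\circ=f$ has variance $1$ and $|x|\le1/\tau$. For Gaussian noise, the norm is at most $|x|\sup_{|y|\le1}\|f''(\cdot-y)\|\le C/\tau$. For Laplace noise, $f'(y)=-\sqrt2\,\mathrm{sgn}(y)f(y)$. So $|f'(\cdot-x)-f'|$ is at most $Cf$ between $0$ and $x$, and at most $C|x|f$ elsewhere. The squared norm is then at most $C(|x|+x^2)\le C/\tau$. These are the stated bounds for $\nu=2$ and $\nu=3/2$.

By \eqref{eq:deriv}, $\partial_qf_q$ is an average of functions $-nf_\circ'(\cdot-x)$ with $|x|\le n$. Likewise, $f_q$ is an average of functions $f_\circ(\cdot-x)$ with $|x|\le n$. So \eqref{eq:three} implies, for every $q$,
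\[
\|\partial_qf_q+nf_\circ'\|\le C\tau^{-\nu},\qquad
\|\partial_qf_q\|\le C/\tau,\qquad
\|f_q-f_\circ\|\le C/\tau.
\]
The same bounds hold for the first group, and by \eqref{eq:dichotomy} we have $\tau^2\asymp s$ in both groups.

Mark the groups by superscripts. Let $\Phi_z=f_p^x\otimes f_q^y$ be the density of $(\wt X,\wt Y)$ at $z=(p,q)$, and take norms relative to $f_\circ^x\otimes f_\circ^y$. We have
\[
\partial_q\Phi_z+n\,f_\circ^x\otimes(f_\circ^y)'
=f_\circ^x\otimes\big(\partial_qf_q^y+n(f_\circ^y)'\big)+(f_p^x-f_\circ^x)\otimes\partial_qf_q^y.
\]
The right side has norm at most $C(s^{-\nu/2}+s^{-1})\le Cs^{-\nu/2}$. The analogous bound holds for $\partial_p\Phi_z$. Integrating along the segment from $z_0$ to $z$, we see that $\Phi_z-\Phi_{z_0}$ is a linear function of $z-z_0$ plus a remainder of norm at most $C|z-z_0|s^{-\nu/2}$. By \eqref{eq:prior}, the linear part averages to zero under $\pi$. The squared Hellinger distance is at most the chi-square divergence, and $\Phi_{z_0}\ge c\,f_\circ^x\otimes f_\circ^y$. Therefore
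\begin{equation}\label{eq:twopoint}
H^2\le C\,\|\E_\pi\Phi_z-\Phi_{z_0}\|^2\le\frac{C\Delta^2}{(\ell^*)^2s^\nu}.
\end{equation}

\emph{Step 4: combining the tables.} For each noise-dominated table, use the prior that gives the smaller of the bounds \eqref{eq:onepoint} and \eqref{eq:twopoint}. For each other table, use the one-point prior; there $v_k\le Cs_k$ by \eqref{eq:dichotomy}. In all cases $H_k^2\le C\Delta^2/v_k$, so $\sum_kH_k^2\le C\Delta^2J(\ell^*)$. Thus \eqref{eq:testing} holds with $\Delta=c\min\{|\ell^*|,J(\ell^*)^{-1/2}\}$. Since $|\ell^*|>J(0)^{-1/2}$, this minimum is at least $\rho/2$. \qed
\end{proof}

\section{Proof of Corollary \ref{cor:threshold}}\label{app:cor}

\begin{proof}
Here (A1) holds, and $I=K/(s+s^\nu)$ with $s=1/n+\sigma^2/n^2$. Since $nK\to\infty$, we have $I\to\infty$ if and only if $\sigma=o(nK^{1/(2\nu)})$. Theorems~\ref{thm:main} and~\ref{thm:width}(b) settle the RR, and the OR with Gaussian noise. It remains to treat the OR with Laplace noise.

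\emph{Growing $n$.} Necessity follows from Theorem~\ref{thm:width}(b), which does not use (A2). For sufficiency, note that if $\sigma\le n$, then (A2) holds with $\Lambda=2$ and Theorem~\ref{thm:width}(a) applies.

If $\sigma>n$, delete the term $\wt p_kU[A_\ell]$ from \eqref{eq:corrected}. The proof of Lemma~\ref{lem:moments}(a) does not use (A2), and the proof of part (b) uses it only for the deleted term. So \eqref{eq:sup} holds for the modified functions, while each mean $\E h_k(\ell)$ changes by at most $t_1^n$. Let $\wh\ell$ minimize $|\sum_kh_k|$ over $[-L,L]$. Arguing as in \eqref{eq:argmin}, we get $|\wh\ell-\ell^*|\le C(I^{-1/2}+t_1^n)$ with probability at least $1-\alpha$. The interval with this center and radius is valid and shrinking.

\emph{Fixed $n$.} For sufficiency, use \eqref{eq:mh} in every table and set $\nu=2$. The part of Appendix~\ref{app:moments} that treats \eqref{eq:mh} uses only second and fourth moments of the noise. So Lemma~\ref{lem:moments}, and with it Theorem~\ref{thm:main}, holds for this choice under Laplace noise too.

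For necessity, suppose that $\sigma/K^{1/4}$ stays bounded away from zero along a subsequence. Along it, eventually $\sigma>n$. Fix $\ell^*\ne0$ and an open interval of values $q$ on which $(\phi_{\ell^*}(q),q)\in(\eta,1-\eta)^2$. Here $\phi_\ell$ is as in Appendix~\ref{app:moments}, so that $(\phi_\ell(q),q)$ has log OR $\ell$. Constants may now depend on $n$ and $\ell^*$.

The $2n+1$ functions $1,q,\dots,q^n,\phi_\ell(q),\dots,\phi_\ell(q)^n$ are linearly independent at $\ell=\ell^*$, because the rational function $\phi_{\ell^*}^j$ has a finite pole of order $j$. We can therefore choose $2n+1$ points in the interval such that the evaluation matrix $E(\ell)$, with one row per function, is invertible at $\ell^*$. Let $\pi^*$ be uniform on these points, and set $\pi(\ell)=E(\ell)^{-1}E(\ell^*)\pi^*$. Near $\ell^*$, this is a probability vector that is Lipschitz in $\ell$. Draw $q$ from $\pi(\ell)$ and put $p=\phi_\ell(q)$. The first $n$ moments of $p$ and of $q$ do not depend on $\ell$, so neither do the marginal laws of $X$ and of $Y$.

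Let $\mu(x,y)$ be the difference between the joint mass functions of $(X,Y)$ at $\ell^*+\Delta$ and at $\ell^*$. It has zero row and column sums, and $|\mu|\le C\Delta$. The two densities of $(\wt X,\wt Y)$ therefore differ by
\[
\sum_{x,y=0}^n\mu(x,y)\,\big(f(\cdot-x)-f\big)\otimes\big(f(\cdot-y)-f\big).
\]
For the Laplace density, $|f(\cdot-x)-f|\le Cf/\sigma$ when $0\le x\le n$, and both joint densities are at least $c\,f\otimes f$. So $H^2\le C\Delta^2/\sigma^4$ for each table. We now apply \eqref{eq:testing} with $\prob$ the mixture at $\ell^*$ and $\Delta=c\min(1,\sigma^2/\sqrt K)$, using a level slightly larger than $\alpha$. The resulting bound also holds at some point of $\Theta$ in the support of that mixture. Since $\Delta$ stays bounded away from zero, no valid sequence of intervals is shrinking. \qed
\end{proof}

\end{document}
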